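# Learning the optimal survival regime in polynomial time with an instrumental variable when time gains have linear level sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Value search estimates the regime that maximizes $t$-year survival by optimizing a non-concave criterion. With an instrumental variable, it is usually justified by assuming that compliance does not interact with the unmeasured confounder. We show that the event times before $t$ remove the need for both, under a structural assumption: for every $u$, the patients to whom treatment gives at least $u$ extra units of time form a half-space, with Lipschitz and non-degeneracy conditions. Transformation models with an unknown link and unspecified prognostic effects are examples. We also assume a monotone instrument of non-vanishing strength, uninformative censoring, and weights that are known or accurately estimated. For an arbitrary distribution of $p$ covariates, a polynomial-time algorithm then returns a linear regime with regret $O(\sqrt{p/n}\,\log n)$. A second algorithm returns a nonlinear regime with regret $(p/n)^{(1+\alpha)/(2+\alpha)}$, up to logarithms, under a margin condition with unknown exponent $\alpha\in[0,1]$. Both rates are minimax up to logarithms. The event times are essential. In the same model, no polynomial statistical query algorithm that sees only $t$-year survival status has vanishing worst-case regret as $p$ grows. If sparse noisy parities are hard to learn, neither does any polynomial-time algorithm that sees only this status.

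**Keywords:** Time-to-event data, Instrumental variable, Optimal individualized treatment regime, Minimax regret, Computational complexity.

## 1 Introduction

A treatment regime assigns treatment according to baseline covariates. Value search estimates the best regime in a class by maximizing an estimate of its value (Zhang et al., 2012), and Jiang et al. (2017) developed the method for $t$-year survival. Its statistical theory is well understood. An exact maximizer over linear regimes has regret of order $\sqrt{p/n}$ (Kitagawa and Tetenov, 2018; Athey and Wager, 2021), and its coefficients typically converge at the cube-root rate (Zhou et al., 2022). These guarantees concern the global maximizer of a non-concave function, which practical routines need not find.

Xia et al. (2022) brought unmeasured confounding into this problem. They maximize a Kaplan–Meier estimator with the instrumental variable weights of Cui and Tchetgen Tchetgen (2021), and their analysis leaves two difficulties. The first is computational: their criterion remains non-concave after kernel smoothing, so they use a genetic algorithm. The second is their Assumption 7, taken from Wang and Tchetgen Tchetgen (2018), which says that the effect of the instrument on uptake does not depend on the confounder. If the control arm has no access to treatment, this amounts to assuming that uptake is unconfounded. Yet their simulations suggest that violating it does little harm, and Han (2021) gives a sign condition under which the optimal regime is identified without it.

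The two difficulties are connected. Without Assumption 7, the instrument may still reveal the sign of each patient's benefit, but its size is multiplied by an unknown function of the covariates. This is classification with Massart-type noise. For general covariate distributions, the known efficient algorithms for that problem do not reach the Bayes risk (Diakonikolas et al., 2019; Chen et al., 2020; Chandrasekaran et al., 2025), and there is strong evidence that none can (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022; Diakonikolas et al., 2022). The usual tractable alternatives need more structure. Convex surrogates (Zhao et al., 2015) need a class that contains the minimizer of the surrogate risk. Single-index methods (Kalai and Sastry, 2009; Fan et al., 2017) need the contrast to be a function of the index, which generally fails even in a Cox model with prognostic covariates.

Survival data, however, contain more than a label. Treated survival at time $t$ can be compared with untreated survival at time $t-u$, and the analyst may choose $u$ separately for each patient. We choose it so that the patient lies exactly on the decision boundary of the current fit. The comparison then points toward the truth, whatever the unknown multiplier is.

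This article makes three contributions. Firstly, when the time gain has linear level sets (Assumption 3 below) and the weights are accurate, we construct a linear regime in polynomial time with regret $O(\sqrt{p/n}\log n)$. There is no condition on the covariate distribution, no smoothness of prognosis or compliance in the covariates, and no Assumption 7. Secondly, under the same conditions, a multiscale version adapts to any margin exponent in $[0,1]$, and both estimators are minimax up to logarithms. Thirdly, we prove a computational barrier in the same model for methods that use only survival status at $t$. It is unconditional for statistical query algorithms, and conditional on a standard hypothesis for general algorithms. To our knowledge, neither the algorithmic guarantees nor this separation between event times and status were known.

Several ingredients are borrowed. Comparing arms on shifted time scales goes back to Robins and Tsiatis (1991), who specify the scale. Querying at a zero of the current fit is the device of defensive forecasting (Vovk et al., 2005; Perdomo and Recht, 2025) and resembles contextual search (Lobel et al., 2018). Our potential function is that of the second-order perceptron (Cesa-Bianchi et al., 2005), and our weights resemble the inverse-margin weights of Chandrasekaran et al. (2025). The lower bound follows the Massart constructions above in hiding a polynomial threshold function.

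Section 2 gives the model and the estimators, Section 3 their statistical properties, and Section 4 the computational barrier. Section 5 discusses limitations. Proofs are in Section S1.

## 2 Methodology

Let $Z\in\{0,1\}$ be the instrument, $A\in\{0,1\}$ the treatment, $L\in\mathbb R^p$ the covariates and $U$ the unmeasured confounder. Put $X=(1,L^T)^T$ and $q=p+1$, and write $x=(1,l^T)^T$. The potential survival times $T^*(0),T^*(1)$ are positive and continuously distributed. With $T=T^*(A)$ and censoring time $C$, we observe independent copies of $(L,Z,A,\tilde T,I\{T\le C\})$, where $\tilde T=\min(T,C)$.

Fix a horizon $t$. Let $S_a(s\mid L,U)=P\{T^*(a)>s\mid L,U\}$ and
$$\tau(l)=P\{T^*(1)>t\mid L=l\}-P\{T^*(0)>t\mid L=l\}.$$
The regret $R(d)$ of a regime $d$ is the largest $t$-year survival probability over all regimes, minus $P\{T^*(d(L))>t\}$. We fix constants $\kappa>0$, $B\ge1$ and $K\ge\max(1,t)$. In bounds, $C$ denotes a constant depending only on $\kappa,B,K,t$.

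### 2.1 Time gains with unmeasured confounding

**Assumption 1** (Monotone instrument). $Z\perp U\mid L$ and $T^*(a)\perp(Z,A)\mid L,U$ for $a=0,1$. Moreover,
$$\delta(L,U):=P(A=1\mid Z=1,L,U)-P(A=1\mid Z=0,L,U)\ge0 .$$

**Assumption 2** (Censoring and positivity). $T\perp C\mid Z,A,L$. With $f(z\mid L)=P(Z=z\mid L)$ and $S_C(s\mid Z,A,L)=P(C>s\mid Z,A,L)$, we have $\min_z f(z\mid L)>0$ and $f(Z\mid L)S_C(t\mid Z,A,L)\ge1/B$.

For $u\in[-t,t]$, put $t_0(u)=t-\max(u,0)$ and $t_1(u)=t-\max(-u,0)$. Define the score
$$\rho(u)=\frac{2Z-1}{f(Z\mid L)}\cdot\frac{I\{\tilde T>t_A(u)\}}{S_C\{t_A(u)\mid Z,A,L\}} .$$
It uses only follow-up on $[0,t]$. Conditioning first on $(Z,A,L)$ removes the censoring. Conditioning next on $(Z,L,U)$ gives
$$r(u,l):=E\{\rho(u)\mid L=l\}=E\big[\delta(L,U)\{S_1(t_1(u)\mid L,U)-S_0(t_0(u)\mid L,U)\}\,\big|\,L=l\big].\tag{1}$$
Thus $r(\cdot,l)$ is non-increasing, $|r|\le1$, and $r(t,l)\le0\le r(-t,l)$.

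For $u>0$, the inequality $r(u,l)\ge0$ says that compliers with covariates $l$ are at least as likely to reach $t$ with treatment as to reach $t-u$ without it. We call a zero of $r(\cdot,l)$ the *time gain*. Value search uses only $u=0$.

**Assumption 3** (Linear level sets of the time gain). There is a Lipschitz map $\beta:[-t,t]\to\mathbb R^q$ such that $e(u,l)=\beta(u)^Tx$ and $m(l)=e(0,l)$ satisfy the following, for almost every $l$ and all $u,u'$:

1. $r(u,l)\,e(u,l)\ge\kappa\,e(u,l)^2$;
2. $|e(u,l)-e(u',l)|\le K|u-u'|$ and $\operatorname{sgn}(u)\{m(l)-e(u,l)\}\ge|u|/K$;
3. $\tau(l)m(l)\ge0$ and $|\tau(l)|\le K|m(l)|$.

Part 1 says that the patients who gain at least $u$ form a half-space, and $\kappa$ reflects the strength of the instrument. It implies $|e|\le1/\kappa$. The ratio $r/e$ may vary arbitrarily with $l$, and the direction of $\beta(u)$ may turn with $u$. Part 2 says that the half-space moves with $u$ at a controlled speed. Part 3 links compliers to the population. It makes $d^{opt}(l)=I\{m(l)\ge0\}$ optimal among all regimes, and it gives
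$$R(d)\le K\mathcal E(d),\qquad \mathcal E(d):=E\big[|m(L)|\,I\{d(L)\ne d^{opt}(L)\}\big].$$

**Proposition 2.1** *Suppose that Assumption 1 holds. Let $h$ be continuous and strictly increasing on $(0,\infty)$, with $h(t)=0$, $h(0+)<-2$, and difference quotients in $[1/K,K]$ on $\{s:-2\le h(s)\le0\}$. Put $V=h\{T^*(0)\}$. Suppose that, given $(L,U)$, the variable $h\{T^*(1)\}$ is distributed as $V+\beta_0^TX$, where $|\beta_0^TX|\le1$. Suppose also that for $-3\le v<v'\le3$,*
$$E\{\delta(L,U)I(v<V\le v')\mid L\}\ge\kappa(v'-v),\qquad P(v<V\le v'\mid L)\le K(v'-v).$$
*Then Assumption 3 holds with $m(l)=\beta_0^Tx$.*

The link $h$ is unknown, and $V$ and $\delta$ may depend on $(L,U)$ in any way compatible with these bounds. The proposition applies to proportional hazards, proportional odds and accelerated failure time models with frailty. After rescaling $h$, it includes the survival and compliance models in the main simulations of Xia et al. (2022).

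### 2.2 Estimators of the optimal regime

Let $\hat\rho(u)$ be the score with $f$ and $S_C$ estimated on an independent sample, truncated so that $|\hat\rho|\le B$. Let $\hat r(u,l)$ be its mean given $L=l$ and that sample. Put
$$\zeta(l)=\sup_{|u|\le t}|\hat r(u,l)-r(u,l)|,\qquad \zeta^2=E\,\zeta(L)^2 .$$
Known weights give $\zeta=0$. Suppose that $f$ is known, censoring is independent of all other variables, and $P(T>t)$ is bounded away from zero. Then a Kaplan–Meier estimate of $S_C$ from $n$ further subjects, truncated away from zero, gives $\zeta^2=O(1/n)$ by the exponential inequality of Bitouzé et al. (1999).

Let $n\ge16$. Both estimators are built from one routine, which we call a *pass*. Its inputs are a set $\mathcal R$ of covariate values, a scale $\varepsilon\in[1/(2n),1]$, and two independent batches of $b\le n$ subjects each. Write $\Delta=q\log^2n/b$.

**Step 1.** Let $M$ be the sum of $XX^T$ over first-batch subjects with $L\in\mathcal R$, and let $b\hat\pi$ be their number. Write $M^+$ for the pseudo-inverse. Call $l$ *covered* if $l\in\mathcal R$, $x\in\operatorname{range}(M)$ and $x^TM^+x\le1$. Set
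$$N=1+\lfloor(\hat\pi\varepsilon^2/\Delta)^{1/3}\rfloor,\qquad \lambda=\frac{N^2\log n}{\varepsilon^2},\qquad \omega(u)=\frac{\varepsilon}{\varepsilon+|u|},$$
and define the kernel
$$\mathcal K\{(u,l),(u',l')\}=\lambda\,\omega(u)\omega(u')\,x^TM^+x'\Big\{1+I(uu'>0)\int_0^{|u|\wedge|u'|}(\varepsilon+s)\,ds\Big\}.$$

**Step 2.** For a function $F(u,l)$ continuous in $u$, define its *crossing point* at $l$ as follows. If $F(0,l)\ge0$, it is the smallest zero in $[0,t]$, or $t$ if there is none. If $F(0,l)<0$, it is the largest zero in $[-t,0]$, or $-t$ if there is none.

Go through the second batch in order. Let $F_i$ be the kernel ridge regression fit, with kernel $\mathcal K$ and unit penalty, to the pairs $((u_j,L_j),y_j)$ recorded before subject $i$; thus $F_1=0$. If $L_i$ is covered, let $u_i$ be the crossing point of $F_i$ at $L_i$ and record
$$y_i=\hat\rho_i(u_i)\quad\text{if }|u_i|<t,\qquad\qquad y_i=-\operatorname{sgn}(u_i)\quad\text{if }|u_i|=t .$$

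**Step 3.** Return $\hat F$, drawn uniformly from $F_1,\dots,F_b$. Write $\hat u(l)$ for its crossing point.

The *linear estimator* uses one pass with $\mathcal R=\mathbb R^p$, $b=\lfloor n/2\rfloor$ and $\varepsilon=\min(1,\sqrt\Delta)$. It is
$$\hat d_1(l)=I\{\hat F(0,l)\ge0\}.$$
This is a linear regime because $\hat F(0,l)$ is linear in $x$.

The *multiscale estimator* $\hat d_2$ uses $J=\lceil\log_2n\rceil$ passes on fresh batches of size $b=\lfloor n/(2J)\rfloor$. Start from $\mathcal R_1=\mathbb R^p$, and run pass $j$ with the set $\mathcal R_j$ and scale $\varepsilon_j=2^{-j}$. A covered value $l$ is treated if $\hat u_j(l)>\varepsilon_j$, left untreated if $\hat u_j(l)<-\varepsilon_j$, and placed in $\mathcal R_{j+1}$ otherwise. Uncovered values in $\mathcal R_j$, and values in $\mathcal R_{J+1}$, are left untreated.

### 2.3 Computational aspect

The function $F_i(u,l)/\omega(u)$ is piecewise quadratic in $u$, with at most $b+1$ breakpoints. Its crossing point is therefore available in closed form. Updating the inverse kernel matrix costs $O(b^2)$ operations per subject. Given the weights, either estimator takes $O\{(n+p)^3\log n\}$ arithmetic operations, and the resulting regime can be evaluated in polynomial time. Neither estimator fits a model for compliance, prognosis or $h$, and neither needs $\kappa$ or $K$.

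## 3 Statistical properties

**Theorem 3.1** *Under Assumptions 1–3, for any distribution of $L$,*
$$E\,R(\hat d_1)\le K\,E\,\mathcal E(\hat d_1)\le C\Big\{\sqrt{q/n}\,\log n+\frac{\zeta^2}{\sqrt{q/n}\,\log n}\Big\}.$$

If $\zeta^2=O(q\log^2n/n)$, the first term dominates. Faster rates are possible when few patients are nearly indifferent to treatment, as expressed by the margin condition of Tsybakov (2004).

**Condition 1:** $P\{|m(L)|\le s\}\le Ks^\alpha$ for all $s>0$, where $\alpha\in[0,1]$.

The condition is empty when $\alpha=0$. It holds with $\alpha=1$, for a suitable $K$, when $m(L)$ has a bounded density.

**Theorem 3.2** *Under Assumptions 1–3 and Condition 1, the estimator $\hat d_2$, which does not use $\alpha$, satisfies*
$$E\,R(\hat d_2)\le K\,E\,\mathcal E(\hat d_2)\le C\log n\,\Big(\frac{q\log^3n}{n}+\zeta^2\Big)^{(1+\alpha)/(2+\alpha)} .$$

The misclassification rate is at most $Ks^\alpha+\mathcal E(\hat d_2)/s$ for every $s>0$. For $\alpha=1$ and $\zeta^2=O(q/n)$, it is therefore $(q/n)^{1/3}$ up to logarithms. This is the cube-root order that Xia et al. (2022) anticipate for the coefficients of their exact maximizer.

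For the lower bounds, let $\mathcal P_p$ be the following class of laws with $p$ covariates. The instrument is a fair coin independent of $(L,U)$, and there is no censoring. The hypotheses of Proposition 2.1 hold with $t=1$, $h=\log$, $\kappa=1/250$ and $K=8$. On this class, Assumptions 1–3 hold with $B=2$, and we may take $\zeta=0$.

**Theorem 3.3** *Let $1\le p\le n$ and $\alpha\in[0,1]$. For any estimator $\hat d$ based on $n$ observations, some law in $\mathcal P_p$ satisfying Condition 1 has*
$$E\,R(\hat d)\ge\frac1{20}\Big(\frac p{4n}\Big)^{(1+\alpha)/(2+\alpha)} .$$

Thus, with accurate weights, requiring polynomial time costs at most logarithmic factors.

## 4 Computational limits of value search

Call $(L,Z,A,Y)$, with $Y=I(T>t)$, the *status record*. Without censoring, a weighted Kaplan–Meier product telescopes to $\sum_i\hat w_iY_i/\sum_i\hat w_i$. The inverse-weighted criterion of Xia et al. (2022), smoothed or not, is then a function of the status records.

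Statistically, these records suffice. Maximizing the sample mean of $d(L)\rho(0)$ over all linear regimes has regret $O(\sqrt{q/n})$ on $\mathcal P_p$. This follows from the Vapnik–Chervonenkis inequality, because $r(0,l)$ has the sign of $m(l)$ and $|r(0,l)|\ge\kappa|\tau(l)|/K$. The obstacle is computational.

A *statistical query algorithm* (Kearns, 1998) accesses the data only by asking for expectations of functions with values in $[-1,1]$. Each answer may be any number within a given tolerance of the truth. For general algorithms we use a standard hypothesis.

**Sparse parity hypothesis.** Let $\xi$ be uniform on $\{-1,1\}^\nu$, and let $y$ equal $\prod_{j\in\mathcal S}\xi_j$ with its sign flipped with probability $1/4$. There is $c_0>0$ such that the following holds for every sufficiently large fixed $k$. No randomized algorithm running in time $\nu^{c_0k}$ recovers every $k$-element set $\mathcal S$ from independent copies of $(\xi,y)$, with probability at least $2/3$, for all large $\nu$.

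Known algorithms need time $\nu^{\Omega(k)}$; see Valiant (2015). Let $\mathcal Q_p$ consist of the laws in $\mathcal P_p$ with binary covariates, one-sided noncompliance and $|m(L)|\ge1/3$.

**Theorem 4.1** *For every $\gamma\ge1$ there is $\epsilon_\gamma>0$ with the following properties.*

*(a) For all large $p$, consider any statistical query algorithm that makes at most $p^\gamma$ queries of tolerance $p^{-\gamma}$ about the status record. Its expected regret is at least $\epsilon_\gamma$ for some law in $\mathcal Q_p$ and some admissible answers.*

*(b) Under the sparse parity hypothesis, no randomized algorithm does all of the following for all large $p$: it reads only status records, runs in time $p^\gamma$, returns a regime evaluable in time $p^\gamma$, and has expected regret at most $\epsilon_\gamma$ throughout $\mathcal Q_p$.*

*(c) Replace $\mathcal Q_p$ by the uncensored, unconfounded laws with constant $\delta$ for which some affine $m$ satisfies part 3 of Assumption 3 and, at $u=0$ only, part 1, with the same $\kappa$ and $K$. Then (a) and (b) hold even for algorithms that see the event times.*

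By contrast, with $n=p^2$ observations, $\hat d_1$ runs in polynomial time and has regret $O(p^{-1/2}\log p)$ throughout $\mathcal Q_p$.

In the laws used for (a) and (b), the link is known and $T^*(0)$ is independent of $L$. The difficulty comes entirely from the dependence of compliance on $(L,U)$. A violation of Assumption 7 can therefore leave the optimal regime identified and still put it beyond the reach of efficient methods based on status. Part (c) shows that linearity of the optimal regime alone is not enough, so some assumption about shifts $u\ne0$ is needed.

## 5 Discussion

Under Assumptions 1–3, event times before the horizon allow the optimal regime to be learned in polynomial time at nearly the minimax rate. The results have the following limits.

Assumption 3 replaces Assumption 7 and is not weaker than it: one restricts the treatment effect, the other restricts compliance. It also requires the instrument to have strength at almost every covariate value. The multiscale regime is not linear, and we do not know whether a linear regime can attain its rate in polynomial time. We have not obtained the optimal rate for margin exponents above one. Parts (a) and (b) of Theorem 4.1 do not cover procedures that use event times to fit a working model, such as the doubly robust estimator of Xia et al. (2022). Finally, we have not studied numerical performance.

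## S1 Proofs

**Proof of Proposition 2.1:** Define $u_0\in(0,t)$ by $h(t-u_0)=-2$. Put
$$\varphi(u)=-\operatorname{sgn}(u)\,h\{t-\min(|u|,u_0)\},\qquad e(u,l)=m(l)-\varphi(u).$$
Then $e$ is linear in $x$. The function $\varphi$ is odd and $K$-Lipschitz. Since $K\ge t$, it also satisfies $\varphi(u)\ge u/K$ on $[0,t]$. This gives part 2.

Fix $l$ and let $\Gamma(v)=E\{\delta(L,U)I(V>v)\mid L=l\}$. By (1),
$$r(u,l)=\begin{cases}\Gamma(-m)-\Gamma(-\varphi(u)),&0\le u\le u_0,\\ \Gamma(\varphi(u)-m)-\Gamma(0),&-u_0\le u<0.\end{cases}$$
In each case the second argument of $\Gamma$ minus the first equals $e(u,l)$, and both arguments lie in $[-3,3]$. There $\Gamma$ decreases at rate at least $\kappa$, which gives part 1 for $|u|\le u_0$.

For $u>u_0$ we have $e(u,l)=e(u_0,l)<0$ and $r(u,l)\le r(u_0,l)$, so part 1 persists. The case $u<-u_0$ is symmetric. Finally, $\tau(l)=P(V>-m\mid L=l)-P(V>0\mid L=l)$, which gives part 3. $\square$

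The following lemma is the main step.

**Lemma S1.1** *Suppose that Assumptions 1–3 hold. Run a pass with a possibly random set $\mathcal R$ that is independent of its two batches. Let $L$ be a fresh covariate vector and $\pi=P(L\in\mathcal R)$. Then $P(L\in\mathcal R,\ L\text{ not covered})\le2q/b$, and*
$$\Xi:=E\big[I(L\text{ covered})\,\omega\{\hat u(L)\}\,e\{\hat u(L),L\}^2\big]\le C\big\{\Delta+\Delta^{2/3}(\pi\varepsilon^2)^{1/3}+\zeta^2\big\}.$$

**Proof of Lemma S1.1:**

*Step 1: leverages.* Add $L$ to the first batch, and let
$$H=I(L\in\mathcal R)\,X^T(M+XX^T)^+X$$
be its leverage. The $b+1$ leverages are exchangeable and sum to at most $q$.

Suppose $L\in\mathcal R$. Then $H=1$ if $X\notin\operatorname{range}(M)$, and otherwise $H=s/(1+s)$ with $s=X^TM^+X$. Hence $I(L\in\mathcal R,\text{ not covered})\le2H$ and $s\,I(\text{covered})\le2H$. The first inequality proves the first claim.

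Let $b\bar\pi$ count the points in $\mathcal R$ among all $b+1$, and put $\bar N=1+(\bar\pi\varepsilon^2/\Delta)^{1/3}\ge N$. Since $\bar N$ is symmetric in these points, exchangeability and Jensen's inequality give
$$E\{Ns\,I(\text{covered})\}\le\frac{2q}{b}\,E\bar N,\qquad E\bar N\le1+(2\pi\varepsilon^2/\Delta)^{1/3}.\tag{2}$$

*Step 2: features.* Let $g_u(s)=\sqrt{\varepsilon+|s|}\;I(s\text{ lies between }0\text{ and }u)$. The kernel $\mathcal K$ has the feature map
$$\Phi(u,l)=\sqrt\lambda\,\omega(u)\,(1,g_u)\otimes(M^+)^{1/2}x\ \in\ (\mathbb R\oplus L^2[-t,t])\otimes\mathbb R^q .$$
With $\dot\beta$ the almost-everywhere derivative of $\beta$, define
$$w^*=\lambda^{-1/2}\Big(M^{1/2}\beta(0),\ \ s\mapsto\frac{\operatorname{sgn}(s)\,M^{1/2}\dot\beta(s)}{\sqrt{\varepsilon+|s|}}\Big).$$
For covered $l$ we have $\langle w^*,\Phi(u,l)\rangle=\omega(u)e(u,l)$.

Assumption 3 gives $|\beta(0)^Tx|\le1/\kappa$ and $|\dot\beta(s)^Tx|\le K$. Since $N^3\ge\hat\pi\varepsilon^2/\Delta$,
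$$\|w^*\|^2\le\frac{b\hat\pi}{\lambda}\big\{\kappa^{-2}+2K^2\log(1+t/\varepsilon)\big\}\le C\,\frac{b\hat\pi\varepsilon^2}{N^2}\le Cb\Delta N.\tag{3}$$

*Step 3: a pathwise inequality.* For covered second-batch subjects, put
$$v_i=\Phi(u_i,L_i),\qquad \omega_i=\omega(u_i),\qquad e_i=e(u_i,L_i),\qquad s_i=X_i^TM^+X_i.$$
For the others, set these quantities and $y_i$ to zero. Let
$$\Sigma_i=\mathrm{Id}+\sum_{j\le i}v_j\otimes v_j,\qquad z_i=\sum_{j\le i}y_jv_j,\qquad Q_i=\langle z_i,\Sigma_i^{-1}z_i\rangle .$$
The ridge fit is $F_i=\langle\Sigma_{i-1}^{-1}z_{i-1},\Phi(\cdot)\rangle$. Put $\hat y_i=\langle\Sigma_{i-1}^{-1}z_{i-1},v_i\rangle$ and $h_i=\langle v_i,\Sigma_{i-1}^{-1}v_i\rangle$.

The choice of $u_i$ ensures that $y_i\hat y_i\le0$. Indeed, $\hat y_i=0$ if $|u_i|<t$, and $\operatorname{sgn}(u_i)\hat y_i\ge0$ if $|u_i|=t$. By the Sherman–Morrison formula,
$$Q_i-Q_{i-1}=\frac{2y_i\hat y_i+y_i^2h_i-\hat y_i^2}{1+h_i}\le B^2\log(1+h_i).$$
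Thus $Q_b\le B^2\log\det(\mathrm{Id}+G)$, where $G$ is the Gram matrix of $v_1,\dots,v_b$.

Every $w$ satisfies $2\langle w,z_b\rangle-\langle w,\Sigma_bw\rangle\le Q_b$. Taking $w=\kappa w^*$ and using $\omega_i\le1$ gives
$$2\kappa\sum_i\omega_iy_ie_i-\kappa^2\sum_i\omega_ie_i^2\le B^2\log\det(\mathrm{Id}+G)+\kappa^2\|w^*\|^2.\tag{4}$$

*Step 4: the determinant.* Consider the knots $a_k=\varepsilon\{(1+1/N)^k-1\}$, $k\ge0$. At most $1+2N\log(1+t/\varepsilon)$ of them lie in $[0,t]$. Let $\mathcal V$ be the span of the corresponding vectors $(1,g_{\pm a_k})$, tensored with $\mathbb R^q$. Its dimension is at most $CqN\log n$.

If $a_k\le|u|<a_{k+1}$, then
$$\|g_u-g_{\operatorname{sgn}(u)a_k}\|^2\le(\varepsilon+|u|)(|u|-a_k)\le(\varepsilon+|u|)^2/N .$$
The squared distance from $v_i$ to $\mathcal V$ is therefore at most $\lambda\varepsilon^2s_i/N=Ns_i\log n$.

Write $G=G_1+G_2$, where $G_1$ and $G_2$ are the Gram matrices of the projections onto $\mathcal V$ and $\mathcal V^\perp$. Since $s_i\le1$, $N\le1+n^{1/3}$ and $\varepsilon\ge1/(2n)$, all eigenvalues of $G_1$ are at most $Cn^5$. By concavity of $\log\det$,
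$$\log\det(\mathrm{Id}+G)\le\log\det(\mathrm{Id}+G_1)+\operatorname{tr}G_2\le CqN\log^2n+N\log n\sum_is_i .$$
By (2) and (3), the right side of (4) has expectation at most $Cb\Delta\,E\bar N$.

*Step 5: the drift.* Condition on the nuisance sample, $\mathcal R$, the first batch, the earlier subjects and a covered $L_i$. This fixes $u_i$ and $e_i$. If $|u_i|<t$, then $y_i$ has conditional mean $\hat r(u_i,L_i)$. By Assumption 3,
$$E(y_ie_i\mid\cdots)\ge\kappa e_i^2-\zeta(L_i)|e_i|\ge\tfrac34\kappa e_i^2-\zeta(L_i)^2/\kappa .$$
If $u_i=t$, then $r(t,L_i)\le0$ forces $e_i\le0$. Since $|e_i|\le1/\kappa$, we get $y_ie_i=|e_i|\ge\kappa e_i^2$. The case $u_i=-t$ is symmetric.

Taking expectations in (4) now yields
$$\tfrac12\kappa^2\,E\sum_i\omega_ie_i^2\le Cb\Delta\,E\bar N+2b\zeta^2 .$$
Each $L_i$ is independent of $F_i$ and of the covered set, so $\Xi=b^{-1}E\sum_i\omega_ie_i^2$. The bound on $E\bar N$ in (2) completes the proof. $\square$

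We also need to convert this loss into regret. Say that a pass *errs* at $l$ if $I\{\hat F(0,l)\ge0\}\ne d^{opt}(l)$. In that case $\hat u(l)$ and $m(l)$ have weakly opposite signs, and part 2 of Assumption 3 gives $|e(\hat u,l)|\ge|m|+|\hat u|/K$. If also $\max(|m|,|\hat u|)>\varepsilon$, then $e(\hat u,l)^2\ge|m|(\varepsilon+|\hat u|)/K$. Therefore
$$|m(l)|\le\frac K\varepsilon\,\omega(\hat u)\,e(\hat u,l)^2\quad\text{if the pass errs at $l$ and }\max(|m|,|\hat u|)>\varepsilon.\tag{5}$$

**Proof of Theorem 3.1:** Since $\mathcal E\le1/\kappa$, we may assume $\Delta\le1$, so that $\varepsilon=\sqrt\Delta$. Split the errors into uncovered values, values with $|m|\le\varepsilon$, and the rest. Lemma S1.1 and (5) give
$$E\,\mathcal E(\hat d_1)\le\frac{2q}{\kappa b}+\varepsilon+\frac{K\,\Xi}\varepsilon\le C\Big(\sqrt\Delta+\frac{\zeta^2}{\sqrt\Delta}\Big).$$
Finally, $\Delta$ is of order $q\log^2n/n$. $\square$

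**Proof of Theorem 3.2:** Put $\bar\Delta=\Delta+\zeta^2$ and $\varepsilon_*=\bar\Delta^{1/(2+\alpha)}$. We may assume $\varepsilon_*\le1/2$. Let $j_*$ be the last index with $\varepsilon_j\ge\varepsilon_*$. Since $\varepsilon_J\le1/n<\varepsilon_*$, we have $j_*\le J$ and $\varepsilon_{j_*}<2\varepsilon_*$.

Let $\pi_j=P(L\in\mathcal R_j)$, and let $\Xi_j$ be the loss in Lemma S1.1 for pass $j$. Then
$$\Xi_j\le C\{\bar\Delta+\bar\Delta^{2/3}(\pi_j\varepsilon_j^2)^{1/3}\}.\tag{6}$$

On $\mathcal R_{j+1}$ we have $|\hat u_j|\le\varepsilon_j$, so the weight $\omega(\hat u_j)$ of pass $j$ is at least $1/2$. If in addition $|m|>2K\varepsilon_j$, then $|e(\hat u_j,l)|\ge|m|/2$, and hence $\omega e^2\ge m^2/8$. Together with Condition 1, this gives
$$\pi_{j+1}\le C\big(\varepsilon_j^\alpha+\Xi_j/\varepsilon_j^2\big),\qquad E\{|m(L)|I(L\in\mathcal R_{j+1})\}\le C\big(\varepsilon_j^{1+\alpha}+\Xi_j/\varepsilon_j\big).\tag{7}$$

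For $j\le j_*$ we have $\bar\Delta\le\varepsilon_j^{2+\alpha}$. Put $\theta_j=\pi_j/\varepsilon_j^\alpha$. Then (6) and (7) give $\theta_{j+1}\le C(1+\theta_j^{1/3})$, and $\theta_1\le2$. By induction, $\theta_j\le C$ for all $j\le j_*$. Substituting in (6) and using $\alpha\le1$,
$$\Xi_j/\varepsilon_j\le C\big\{\bar\Delta/\varepsilon_j+\bar\Delta^{2/3}\varepsilon_j^{(\alpha-1)/3}\big\}\le C\varepsilon_*^{1+\alpha}\qquad(j\le j_*).$$

Three groups of patients contribute to $E\,\mathcal E(\hat d_2)$.

- Those left uncovered in a pass $j\le j_*$ contribute at most $2qJ/(\kappa b)\le C\Delta$.
- Those assigned in a pass $j\le j_*$ because $|\hat u_j|>\varepsilon_j$ contribute at most $K\Xi_j/\varepsilon_j$, by (5).
- Those in $\mathcal R_{j_*+1}$ contribute at most $C\varepsilon_*^{1+\alpha}$, by (7), however they are treated later.

The total is at most $CJ\varepsilon_*^{1+\alpha}$. Since $\Delta\le Cq\log^3n/n$, the theorem follows. $\square$

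**Proof of Theorem 3.3:** We use Assouad's argument. Put $s=\{p/(4n)\}^{1/(2+\alpha)}$. Let $L$ equal each of the $p$ coordinate vectors with probability $s^\alpha/p$, and let $L=0$ otherwise. For $\sigma\in\{-1,1\}^p$, let $m$ be the affine function equal to $1$ at the origin and to $\sigma_js$ at the $j$th coordinate vector. Take $A=Z$ and $\log T^*(a)=V+a\,m(L)$, with $V$ an independent standard normal variable.

The normal density exceeds $1/250$ on $[-3,3]$. These laws therefore lie in $\mathcal P_p$, and they satisfy Condition 1.

Changing one $\sigma_j$ gives a Kullback–Leibler divergence of $ns^{2+\alpha}/p=1/4$ between the sample laws. By Pinsker's inequality, their total variation distance is below $1/2$. Averaged over $\sigma$, any estimator therefore errs at each coordinate vector with probability at least $1/4$. At these points $|\tau|\ge s/5$, so the average regret is at least $s^{1+\alpha}/20$. $\square$

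**Proof of Theorem 4.1:**

*The construction.* Fix $k\ge2$ and put $D=\lceil\sqrt{2k}\rceil$. Choose $k$ so large that $k>3\gamma D$. If the sparse parity hypothesis holds, also choose $k$ large enough for it to apply and for $c_0k\ge(\gamma+2)D$. Put $\pi_0=4^{-k}$ and $\epsilon_\gamma=\pi_0/2000$.

Let $\nu=\lfloor p^{1/D}\rfloor$, and let $W_1,\dots,W_\nu$ be independent Bernoulli$(1/4)$ variables. Let $L$ list all products of between $1$ and $D$ distinct $W_j$, padded with zeros to length $p$. For a $k$-element set $\mathcal S\subset\{1,\dots,\nu\}$, define
$$\chi_{\mathcal S}=\prod_{j\in\mathcal S}\frac{4W_j-1}3,\qquad \mu_{\mathcal S}=\frac23-\chi_{\mathcal S},\qquad m_{\mathcal S}=\frac23-\frac{\mathrm T_D\{\sum_{j\in\mathcal S}W_j/(k-1)\}}{\mathrm T_D\{k/(k-1)\}} .$$
Here $\mathrm T_D$ is the Chebyshev polynomial of degree $D$, used as in Nisan and Szegedy (1994). The function $m_{\mathcal S}$ is affine in $L$.

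We have $|\mathrm T_D|\le1$ on $[0,1]$ and $\mathrm T_D\{k/(k-1)\}\ge1+D^2/(k-1)\ge3$. Hence $m_{\mathcal S}$ and $\mu_{\mathcal S}$ both equal $-1/3$ when $W_j=1$ for all $j\in\mathcal S$, and both lie in $[1/3,1]$ otherwise. In particular, $w:=\mu_{\mathcal S}/m_{\mathcal S}\in[1/3,3]$.

Let $U$ be uniform on $[-4,4]$ and independent of $L$, and put $T^*(a)=\exp(U+a\,m_{\mathcal S})$. Let $Z$ be an independent fair coin, let $A=0$ when $Z=0$, and let
$$P(A=1\mid Z=1,L,U)=\begin{cases}w/4,&|U|\le2,\\ 1-w/4,&|U|>2.\end{cases}$$
Then $\delta\ge1/12$, and this law lies in $\mathcal Q_p$. We have $\tau=m_{\mathcal S}/8$, and the optimal regime is $d_{\mathcal S}=1-\prod_{j\in\mathcal S}W_j$. Consequently,
$$R(d)\ge\tfrac1{48}P(d\ne d_{\mathcal S}),\qquad P(d_{\mathcal S}\ne d_{\mathcal S'})\ge\tfrac32\pi_0\quad(\mathcal S\ne\mathcal S').\tag{8}$$

Given $Z=1$ and $L$, each of the four combinations of $A$ and the sign of $U$ has probability $1/4$. Treatment adds the signed mass $w\,m_{\mathcal S}/32$ to the event $\{A=1,Y=1\}$. Thus, in the law $P_{\mathcal S}$ of the status record, $(Z,A)$ is independent of $L$, $P(A=1\mid Z)=Z/2$, and
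$$E(2Y-1\mid L,Z,A)=A\,\mu_{\mathcal S}/8.\tag{9}$$

*Part (a).* We use the orthogonality argument of Blum et al. (1994). Let $P_0$ be the law obtained by replacing $\mu_{\mathcal S}$ with $2/3$ in (9). For any query $\psi$,
$$P_{\mathcal S}\psi-P_0\psi=-E\{\chi_{\mathcal S}\,\bar\psi(W)\},$$
where $|\bar\psi|\le1$ and $\bar\psi$ does not depend on $\mathcal S$. The functions $\chi_{\mathcal S}$ are orthogonal and have norm at most one. By Bessel's inequality, $|P_{\mathcal S}\psi-P_0\psi|>p^{-\gamma}$ for at most $p^{2\gamma}$ sets $\mathcal S$.

Answer each query with $P_0\psi$ whenever this is admissible, and truthfully otherwise. Fix the algorithm's random seed. For all but $p^{3\gamma}$ sets $\mathcal S$, it receives the same answers and returns the same regime. By (8), that regime has misclassification rate at most $\pi_0/8$ for at most one set.

Since $p\le(\nu+1)^D$ and $k>3\gamma D$, we have $p^{3\gamma}+1\le\binom\nu k/2$ for large $p$. Averaging over $\mathcal S$ and the seed gives expected regret at least $\pi_0/768>\epsilon_\gamma$.

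*Part (b).* Suppose that such an algorithm exists, and take $p=\nu^D$. Convert each noisy parity example $(\xi,y)$ into a status record as follows. Independently for each $j$, set $W_j=0$ if $\xi_j=-1$, and let $W_j$ be a fair coin if $\xi_j=1$. Then the $W_j$ are independent Bernoulli$(1/4)$ variables, and $E(\xi_j\mid W_j)=(4W_j-1)/3$. Hence $E(y\mid W)=\chi_{\mathcal S}/2$.

Draw $(Z,A)$ independently from its law above, and draw $Y$ so that $2Y-1$ has conditional mean $A(2/3-2y)/8$. By (9), the resulting record has law $P_{\mathcal S}$.

Run the algorithm on these records. By (8) and Markov's inequality, its output $d$ satisfies $P(d\ne d_{\mathcal S})\le\pi_0/8$ with probability at least $0.8$. On that event,
$$P(d=0,W_j=1)\ge\tfrac78\pi_0\quad(j\in\mathcal S),\qquad P(d=0,W_j=1)\le\tfrac38\pi_0\quad(j\notin\mathcal S).$$
By Hoeffding's inequality, $O(16^k\log\nu)$ simulated copies of $W$ separate these two cases for all $j$, with probability at least $0.9$. This recovers $\mathcal S$ with probability at least $0.7$. For large $\nu$, the total time is at most $\nu^{(\gamma+2)D}\le\nu^{c_0k}$, which contradicts the hypothesis.

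*Part (c).* Keep the laws of $L$ and $(Z,A)$, but make $(Z,A)$ independent of $L$ and the potential survival times. Let
$$P\{T^*(a)>1\mid L\}=\tfrac12+a\mu_{\mathcal S}/16 .$$
Given $L$ and its status, let $T^*(a)$ be uniform on $(0,1)$ or $(1,2)$ accordingly. There is no confounding, and $\delta=1/2$.

Here $\tau=\mu_{\mathcal S}/16$ and $r(0,l)=\mu_{\mathcal S}/32$, so the required parts of Assumption 3 hold with $m=m_{\mathcal S}$. Relations (8) and (9) still hold. The event time is $Y$ plus an independent uniform variable, so it can be simulated from the status record and averaged out of any query. The proofs of (a) and (b) therefore apply unchanged. $\square$
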